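\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\POL}{\mathsf{POL}}
\newcommand{\mPOL}{\mu\mathsf{POL}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Ag}{\mathit{Agt}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\src}{\mathsf{src}}
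\newcommand{\dst}{\mathsf{dst}}
\renewcommand{\phi}{\varphi}

\title{On recursive reasoning about expectations and observations:\\ A $\Sigma^0_1$ versus $\Sigma^1_2$ dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public observation logic ($\POL$) describes how knowledge changes when observed actions are compared with expected ones. Its Kleene star iterates observations only. We allow arbitrary least and greatest fixed points, so that recursion can also pass through knowledge, and we determine the exact degree of the satisfiability problem. Fix at least two actions and a partial order that says which agents are at least as well informed as which others. If the order is linear, satisfiability is $\Sigma^0_1$-complete. For every other order it is $\Sigma^1_2$-complete. This holds for finite, regular and arbitrary expectations. The main step is the $\Sigma^0_1$ upper bound, which covers any number of linearly ordered agents and any alternation of fixed points, although the logic lacks the finite model property. We deduce $\Sigma^0_1$-completeness for unordered agents when no recursion mixes two of them, and for the modal $\mu$-calculus over $\mathsf{S5}\times\mathsf{K}$.
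\end{abstract}

\section{Introduction}

An agent who watches a system run learns about it by discarding the scenarios in which the observed actions could not have occurred. \emph{Public observation logic} ($\POL$) \cite{Wang,Hidden} formalizes this by attaching a set of expected observations to each state of an epistemic model. Chakraborty, Ghosh, Ghosh and Schwarzentruber \cite{Source} studied satisfiability for its star-free fragment $\POL^-$. They closed by asking what iteration would cost and by pointing to a link with the product logic $\mathsf{S5}\times\mathsf{K}$. They hoped that observations, which act like Boolean announcements, would escape the undecidability of iterated announcements \cite{MillerMoss}.

The Kleene star, treated later in \cite{Star}, repeats observations while the state of evaluation stays fixed. Some natural properties need a recursion that changes this state.

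\begin{example}\label{ex:intro}
An engineer and a guard watch a warehouse robot whose protocol they do not know. They keep one working hypothesis about it. Whenever the robot does something that the hypothesis excludes, one of them proposes a replacement that fits all the actions seen so far. Must the revisions come to an end? This is a least fixed point that runs through both observation and knowledge. The engineer may have read every document that the guard has read, or each may have read something that the other has not. We shall see that this difference determines how hard it is to reason with fixed points.
\end{example}

We write $\mPOL$ for $\POL$ with the fixed-point operators of the modal $\mu$-calculus. An \emph{information order} is a partial order $\preceq$ on the agents. A model \emph{respects} it if $i\preceq j$ implies ${\sim_i}\subseteq{\sim_j}$. The usual multi-agent semantics is the case where distinct agents are incomparable.

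\begin{theorem}\label{thm:main}
Fix a finite set of at least two actions, a finite non-empty set of agents and an information order $\preceq$. Let expectations range over the finite, the regular, or all non-empty languages. Satisfiability of $\mPOL$ in models that respect $\preceq$ is
\begin{enumerate}
\item $\Sigma^0_1$-complete if $\preceq$ is linear;
\item $\Sigma^1_2$-complete otherwise.
\end{enumerate}
\end{theorem}

In neither case do the valid formulas have a recursive axiomatization. In the linear case, however, the satisfiable formulas can be enumerated, even though their models may have to be infinite and least fixed points express well-foundedness. A single pair of incomparable agents lifts the problem above the level $\Sigma^1_1$ of iterated announcements \cite{MillerMoss} and of temporal logic with common knowledge and perfect recall \cite{HV}. Figure~\ref{fig:results} lists the results.

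The upper bound in the linear case is the main contribution. We first use a better-quasi-order on nested sets of ordinal signatures to make the outermost level of a model finite-state. That level may still ask for infinitely many different witnesses one level below. We then reduce these infinitely many requests to finitely many satisfiability questions with one level fewer.

\begin{figure}[t]
\centering
\begin{tabular}{l|l|l}
Formulas & Models & Satisfiability\\\hline
$\mPOL$ & one agent, or any linear information order & $\Sigma^0_1$-complete\\
$\mPOL$ & any non-linear information order & $\Sigma^1_2$-complete\\
non-mixing $\mPOL$ & all multi-agent models & $\Sigma^0_1$-complete\\
modal $\mu$-calculus & $\mathsf{S5}\times\mathsf{K}$ & $\Sigma^0_1$-complete
\end{tabular}
\caption{Degrees of satisfiability. The lower bounds for $\mPOL$ use two actions.}\label{fig:results}
\end{figure}

\emph{Outline.} Section~\ref{sec:background} defines $\mPOL$ and collects the tools we use. Section~\ref{sec:application} formalizes the example. Section~\ref{sec:upper} proves the upper bounds of Theorem~\ref{thm:main}, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:fragments} treats non-mixing formulas and $\mathsf{S5}\times\mathsf{K}$. Sections~\ref{sec:related} and~\ref{sec:perspectives} cover earlier work and open questions.

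\section{Background}\label{sec:background}

\subsection{\texorpdfstring{$\POL$ with fixed points ($\mPOL$)}{POL with fixed points}}

Let $\Ag$ and $\Act$ be finite non-empty sets of agents and actions, and let $\mathcal P$ be a countable set of propositions.

\begin{defi}[Models]
An \emph{epistemic expectation model} is a tuple $\M=\dia{S,\sim,V,\Exp}$. Here $S$ is a non-empty set of states, each $\sim_i$ is an equivalence relation on $S$, $V(s)\subseteq\mathcal P$, and $\Exp(s)$ is a non-empty subset of $\Act^*$. The model has \emph{finite} (\emph{regular}) \emph{expectations} if every $\Exp(s)$ is finite (regular). A state $s$ \emph{survives} a word $w$ if $w$ is a prefix of a word of $\Exp(s)$. In that case $(s,w)$ is a \emph{point} of $\M$.
\end{defi}

The models of \cite{Source} have finite expectations and those of \cite{Hidden} have regular ones. We place no bound on the number of states.

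\begin{defi}[Syntax and truth]
The formulas of $\mPOL$ are given by
\[
\phi::=\top\mid p\mid X\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid[a]\phi\mid\mu X.\phi,
\]
where $p\in\mathcal P$, $i\in\Ag$, $a\in\Act$, and $X$ occurs only positively in the body of $\mu X.\phi$. Formulas and variables denote sets of points. The Boolean clauses are the usual ones, $\mu X.\phi$ denotes the least fixed point, and
\[
\begin{array}{lcl}
(s,w)\models p&\iff&p\in V(s),\\
(s,w)\models K_i\phi&\iff&(t,w)\models\phi\text{ for all }t\sim_i s\text{ that survive }w,\\
(s,w)\models[a]\phi&\iff&s\text{ does not survive }wa\text{, or }(s,wa)\models\phi.
\end{array}
\]
A closed formula is \emph{satisfiable} if it holds at a point $(s,\ep)$ of some model.
\end{defi}

The duals $\hat K_i$, $\dia a$ and $\nu X$ are defined as usual. Regular expressions are abbreviations: $[\pi\pi']\phi=[\pi][\pi']\phi$, $[\pi+\pi']\phi=[\pi]\phi\wedge[\pi']\phi$ and $[\pi^*]\phi=\nu X.(\phi\wedge[\pi]X)$. For a $\POL$ formula, truth at $(s,w)$ is truth at $s$ in the updated model $\M|_w$ of \cite{Hidden,Source}. The \emph{rank} of a point in $\mu X.\phi$ is the least ordinal stage of the fixed-point iteration that contains it.

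\begin{example}\label{ex:infinite}
The one-agent formula $[a^*](\dia a\top\wedge\hat K[a]\bot)$ holds at a state with expectation $a^*$ that is indistinguishable from states with expectations $\{a^n\}$, $n\ge0$. Every model of it has, for each $n$, a state that survives $a^n$ but not $a^{n+1}$. So there is no finite model property.
\end{example}

\subsection{Parity games and better-quasi-orders}

Parity games are played by Eve and Adam on graphs of any size. Each position $v$ has an owner and a priority $\Omega(v)\in\{0,\dots,d\}$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. Every position is won by one of the players, and each player has a positional strategy that wins from all of that player's winning positions. Truth of a $\mu$-calculus formula amounts to Eve winning its evaluation game, which is a parity game \cite{EJ,Zielonka}.

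A \emph{signature} is a tuple $\alpha=(\alpha_d,\dots,\alpha_0)$ of ordinals. Signatures are ordered lexicographically. Write $\alpha\rhd_c\beta$ if $(\alpha_d,\dots,\alpha_c)\ge(\beta_d,\dots,\beta_c)$, with strict inequality when $c$ is odd. The following facts are immediate.
\begin{itemize}
\item[(S1)] If $\alpha\rhd_c\beta$ and $\beta\ge\beta'$, then $\alpha\rhd_c\beta'$.
\item[(S2)] If $\alpha\rhd_c\beta\rhd_{c'}\gamma$, then $\alpha\rhd_{\max(c,c')}\gamma$.
\item[(S3)] In an infinite chain $\alpha^0\rhd_{c_0}\alpha^1\rhd_{c_1}\cdots$, the number $\limsup_n c_n$ is even.
\end{itemize}
Let $\sigma$ be a partial map from positions to signatures. A move from $v$ to $v'$ is \emph{progressive} if $\sigma(v)$ and $\sigma(v')$ are defined and $\sigma(v)\rhd_{\Omega(v)}\sigma(v')$. We call $\sigma$ a \emph{progress measure} if Eve has a progressive move at each of her positions in $\dom\sigma$, and all moves at Adam's positions in $\dom\sigma$ are progressive. Every parity game has a progress measure whose domain is Eve's winning region \cite{EJ,Wal}.

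A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $x_m\le x_n$ with $m<n$. We use only the following facts about \emph{better-quasi-orders} (bqos) \cite{NW,Marcone}. Every well-order is a bqo, and every bqo is a wqo. Subsets and finite products of bqos are bqos. If $X$ is a bqo, then its power set is a bqo under each of the two relations
\[
\forall x\in A\ \exists y\in B\ (x\le y)\qquad\text{and}\qquad\forall y\in B\ \exists x\in A\ (x\le y).
\]
Their conjunction is the \emph{Egli--Milner order} $A\le B$. It embeds diagonally in the product of the two, so it too is a bqo.

\section{An application}\label{sec:application}

In Example~\ref{ex:intro}, let the engineer be agent $1$ and the guard agent $2$. A point $(s,w)$ stands for the hypothesis $s$ after the observation $w$. The action $a$ would refute it when $[a]\bot$ holds. Agent $i$ may then propose any $t\sim_i s$ that survives $wa$. Termination of all sequences of revisions is expressed by
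\[
\mathsf{settle}=\mu X.\,[\Act^*]\bigwedge_{a\in\Act}\bigl([a]\bot\to K_1[a]X\wedge K_2[a]X\bigr).
\]
This formula holds in every finite model, since each revision eliminates a state. It fails in the model with mutually indistinguishable states $s_n$ and $\Exp(s_n)=\{a^nb\}$, where the hypotheses $s_0,s_1,\dots$ can be refuted in turn.

A specification $\theta$ of the robot fails to guarantee termination exactly when $\theta\wedge\neg\mathsf{settle}$ is satisfiable. A search through finite models never detects this. When the engineer is at least as well informed as the guard, the procedure of the next section detects it for every $\mPOL$ specification for which it happens.

\section{\texorpdfstring{Semi-algorithm for the satisfiability problem of $\mPOL$}{Semi-algorithm for the satisfiability problem}}\label{sec:upper}

\subsection{Nested structures and automata}

Under a linear information order, the equivalence classes form trees of bounded height. It is convenient to work with automata that walk on such trees.

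\begin{defi}
A \emph{structure} over a finite label set $\Lambda$ is a rooted tree of finite height and arbitrary branching, with a label $\lambda(x,w)\in\Lambda$ for each node $x$ and each $w\in\Act^*$. Its nodes are called \emph{cells}. The structure is \emph{regular} if it has countably many cells and, for each cell $x$, the map $w\mapsto\lambda(x,w)$ is computed by a finite automaton, which may depend on $x$.
\end{defi}

\begin{defi}
An \emph{automaton} $\A$ has a finite set $Q$ of states, each owned by Eve or Adam, an initial state $q_0$, priorities $\Omega(q)$, and sets of transitions
\[
\delta(q,\ell)\subseteq Q\times(\Act\cup\{\circ,\uparrow,\downarrow\})\qquad(q\in Q,\ \ell\in\Lambda).
\]
Its game on a structure has positions $(x,w,q)$, with the owner and priority of $q$. A transition $(q',m)\in\delta(q,\lambda(x,w))$ allows a move to $(x,wm,q')$ if $m\in\Act$, and to $(x,w,q')$ if $m=\circ$. For $m={\uparrow}$ it allows a move to $(y,w,q')$ where $y$ is the parent of $x$, if there is one. For $m={\downarrow}$ the cell $y$ may be any child of $x$. The structure is \emph{accepted} if Eve wins from $(\rt,\ep,q_0)$.
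\end{defi}

\begin{theorem}\label{thm:core}
There is a procedure which, given $\Act$, $\Lambda$, $\A$ and $k$, halts exactly when $\A$ accepts a structure of height at most $k$. In that case $\A$ accepts a regular structure of height at most $k$.
\end{theorem}

We first derive the result for $\mPOL$, and then prove Theorem~\ref{thm:core}.

\begin{theorem}\label{thm:linear}
Under a linear information order, satisfiability of $\mPOL$ is in $\Sigma^0_1$, uniformly in the sets of agents and actions. This holds for finite, regular and arbitrary expectations. Every formula satisfiable under such an order has a countable model that respects the order and has regular expectations.
\end{theorem}

\begin{proof}
Name the agents $0,\dots,k-1$ so that ${\sim_0}\supseteq\dots\supseteq{\sim_{k-1}}$. We may restrict a model to one $\sim_0$-class. It then gives a structure whose cells of depth $i<k$ are the $\sim_i$-classes and whose cells of depth $k$ are the states. The label of a state $s$ at $w$ records which propositions of the input formula $\phi$ hold at $s$, and whether $s$ survives $w$. Other cells have a dummy label.

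Call a cell of depth $k$ \emph{well formed} if its recorded valuation does not depend on $w$, and its set of recorded surviving words is prefix-closed and contains $\ep$. If a structure has cells of depth $k$ and they are all well formed, they are the states of a model. Their expectations are these prefix-closed sets, and $s\sim_i t$ means that $s$ and $t$ have the same ancestor of depth $i$.

Define an automaton $\A_\phi$ as follows. Adam may descend to any cell of depth $k$ and check that it is well formed, which is a finite-state safety test. Otherwise Eve descends to depth $k$, and the players play the evaluation game of the negation normal form of $\phi$. At $K_i\psi$, Adam goes up $k-i$ times and down $k-i$ times. At $[a]\psi$, he makes the move $a$. In both cases he loses if the label reached does not record survival, and otherwise play continues with $\psi$. Eve treats $\hat K_i$ and $\dia a$ in the same way. Auxiliary states have priority $0$.

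Then $\phi$ is satisfiable with arbitrary expectations iff $\A_\phi$ accepts a structure of height at most $k$. A regular accepted structure gives a countable model with regular expectations. So Theorem~\ref{thm:core} settles the arbitrary and regular cases. For finite expectations, add the conjunct $K_0\,\mu X.\bigwedge_a[a]X$. By K\"onig's lemma it says that all expectations in the $\sim_0$-class are finite.
\end{proof}

\subsection{Gluing structures}

A \emph{matching} between two structures is a relation $Z$ between their cells that contains the pair of roots and has the following property. If $x\,Z\,x'$, then every child of $x$ is related to some child of $x'$, and every child of $x'$ is related to some child of $x$. Labels play no role in this definition.

A \emph{patchwork} gives, for each $v\in\Act^*$, a structure $M_v$ of height at most $k$ and a word $w_v$. It also gives, for each $v$ and $a\in\Act$, a matching $Z_{va}$ between $M_v$ and $M_{va}$. A \emph{thread} is a function $g$ that picks a cell $g(v)$ of each $M_v$ so that $g(v)\,Z_{va}\,g(va)$ for all $v,a$. A thread $g'$ is a child of $g$ if $g'(v)$ is a child of $g(v)$ for every $v$. The \emph{glued structure} consists of the thread of roots and its descendants, with labels
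\[
\lambda(g,v)=\lambda_{M_v}(g(v),w_v).
\]
It has height at most $k$. The \emph{shadow} of its position $(g,v,q)$ is the position $(g(v),w_v,q)$ on $M_v$.

\begin{lemma}\label{lem:glue}
For each cell $g$ and word $v$, the map $g'\mapsto g'(v)$ sends the children of $g$ onto the children of $g(v)$.
\end{lemma}

\begin{proof}
Let $x$ be a child of $g(v)$, and put $g'(v)=x$. View $\Act^*$ as an undirected tree with edges $\{u,ua\}$, and define $g'$ by induction on the distance from $v$. Suppose that $g'$ is defined at one end of the edge $\{u,ua\}$. Since $g(u)\,Z_{ua}\,g(ua)$, the matching supplies a related child at the other end.
\end{proof}

A position and its shadow have the same owner, priority and transitions. By the lemma, the moves allowed by a transition with $m\in\{\circ,\uparrow,\downarrow\}$ project onto the moves that it allows at the shadow. An action move to $(g,va,q')$ corresponds to the shadow's move to $(g(v),w_va,q')$, but the new shadow is $(g(va),w_{va},q')$. We use this construction twice, and each time only this last discrepancy needs attention.

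\subsection{Making the root finite-state}

By a \emph{clock} we mean a complete deterministic finite automaton $(U,u_0,\cdot)$ over $\Act$ in which every state is reachable. We write $\bar w=u_0\cdot w$ and put $u\cdot\circ=u$.

\begin{lemma}\label{lem:fold}
Suppose that $\A$ accepts a structure of height at most $k$. Then there are a structure $M^*$ of height at most $k$, a progress measure $\sigma^*$ for the game on $M^*$ that is defined at $(\rt,\ep,q_0)$, and a clock, such that:
\begin{enumerate}
\item $\lambda(\rt,w)$ and the partial map $q\mapsto\sigma^*(\rt,w,q)$ depend only on $\bar w$;
\item at each of her positions $(\rt,w,q)\in\dom\sigma^*$, Eve has a progressive move by a transition that depends only on $(\bar w,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be accepted, and let $\sigma$ be a progress measure on Eve's winning region. Let $O$ be the well-ordered set of values of $\sigma$, with a new largest element that stands for ``undefined''. Define by induction from the leaves
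\[
\prof(x,w)=\bigl((\sigma(x,w,q))_{q\in Q},\ \{\prof(y,w)\mid y\text{ a child of }x\}\bigr).
\]
Profiles of cells of depth $j$ lie in $P_{k-j}$, where $P_0=O^Q\times\{\emptyset\}$ and $P_{h+1}=O^Q\times2^{P_h}$. Order $O^Q$ pointwise and power sets by the Egli--Milner order. Each $P_h$ is then a bqo.

Let $U$ be the set of words that have no two prefixes $v,v'$ with $|v|<|v'|$ and $\prof(\rt,v)\le\prof(\rt,v')$. This set contains $\ep$ and is prefix-closed. It has no infinite branch because $P_k$ is a wqo, so it is finite. For $u\in U$, put $u\cdot a=ua$ if $ua\in U$. Otherwise some prefix $v$ of $u$ satisfies $\prof(\rt,v)\le\prof(\rt,ua)$, and we put $u\cdot a=v$. With $u_0=\ep$ this is a clock, and always
\begin{equation}\label{eq:fold}
\prof(\rt,u\cdot a)\le\prof(\rt,ua).
\end{equation}

Take $M_v=M$ and $w_v=\bar v$. Let $Z_{va}$ consist of the pairs $(x,x')$ of cells of equal depth with
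\[
\prof(x',\bar v\cdot a)\le\prof(x,\bar va).
\]
This is a matching, by \eqref{eq:fold} and the two halves of the Egli--Milner order. Let $M^*$ be the glued structure, and let $\sigma^*$ give each position the $\sigma$-value of its shadow. For every thread $g$ and state $q'$,
\[
\sigma^*(g,va,q')=\sigma(g(va),\bar v\cdot a,q')\le\sigma(g(v),\bar va,q')\qquad\text{in }O.
\]
By (S1), an action move is therefore progressive whenever the corresponding move of the shadow is. The same holds trivially for the other moves, and Lemma~\ref{lem:glue} lifts every move of the shadow. Hence $\sigma^*$ is a progress measure. It is defined at the initial position, and both assertions hold because the shadow of $(\rt,w,q)$ is $(\rt,\bar w,q)$.
\end{proof}

\subsection{Finitely many questions for infinitely many witnesses}

The children of the root of $M^*$ need not be finite-state, and Eve may need a different child at each word. Checking these children one at a time would give only a $\Pi^0_2$ condition. We now show how to check them all at once.

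Fix an automaton $\B$ and $h\ge0$. In this subsection all structures have height at most $h$. The \emph{type} of a cell $x$ of a structure $N$ at a word $w$ is
\[
\tp_N(x,w)=\bigl(\lambda(x,w),\ \{p\mid\text{Eve wins from }(x,w,p)\},\ \{\tp_N(y,w)\mid y\text{ a child of }x\}\bigr),
\]
where winning refers to the game of $\B$. Put $\tp_N(w)=\tp_N(\rt,w)$. All types belong to a finite set that can be computed from $\B$ and $h$.

\begin{lemma}\label{lem:graft}
If $\tp_N(a)=\tp_{N'}(\ep)$, there is a structure $N''$ with $\tp_{N''}(\ep)=\tp_N(\ep)$ and $\tp_{N''}(av)=\tp_{N'}(v)$ for all $v$. If $N$ and $N'$ are regular, so is $N''$.
\end{lemma}

\begin{proof}
Put $(M_v,w_v)=(N,v)$ if $v$ does not begin with $a$, and $(M_{av},w_{av})=(N',v)$. Let $Z_a$ relate $x$ to $x'$ when $\tp_N(x,a)=\tp_{N'}(x',\ep)$. This is a matching. Let all other matchings be identities, and let $N''$ be the glued structure.

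We claim that each position has the same winner as its shadow. The winner of the shadow copies his or her positional winning strategies on $N$ and $N'$, using Lemma~\ref{lem:glue}. The shadows of a play then follow these strategies, except when the word changes from $\ep$ to $a$. There the position $(g(\ep),a,p)$ on $N$ is replaced by $(g(a),\ep,p)$ on $N'$, which has the same winner by the choice of $Z_a$. So the shadows stay in the player's winning region, and the player is never stuck. The replacement happens at most once. Hence a tail of every infinite play has the priorities of a play that follows a winning strategy. This proves the claim.

By the claim, Lemma~\ref{lem:glue} and induction from the leaves, $\tp_{N''}(g,v)=\tp_{M_v}(g(v),w_v)$. This gives the two equalities. Finally, a thread is determined by the pair $(g(\ep),g(a))$. Its labels are those of $g(\ep)$ outside $a\Act^*$ and those of $g(a)$ on $a\Act^*$. So regularity is preserved.
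\end{proof}

\begin{lemma}\label{lem:uniform}
Assume Theorem~\ref{thm:core} for height $h$. Given $\B$, states $p,p'$ of $\B$ and a regular language $L\subseteq\Act^*$, the following condition is semi-decidable:
\begin{quote}
$(*)$ for every $w\in L$ there is a structure of height at most $h$ on which Eve wins from both $(\rt,\ep,p)$ and $(\rt,w,p')$.
\end{quote}
If $(*)$ holds, these structures can be chosen regular.
\end{lemma}

\begin{proof}
Let $G$ be the finite graph whose vertices are the types $\tp_N(\ep)$ and which has an $a$-edge from $\tp_N(\ep)$ to $\tp_N(a)$, as $N$ ranges over all structures. Moves never shorten the word. So the shifted structure with labels $\lambda(x,wv)$ has at $v$ the type that $N$ has at $wv$. In particular, every $\tp_N(w)$ is a vertex, and $G$ has a path labelled $w$ from $\tp_N(\ep)$ to $\tp_N(w)$.

Conversely, for every path labelled $w$ from $\tau$ to $\tau'$, there is a structure with type $\tau$ at $\ep$ and type $\tau'$ at $w$. This follows by induction on $|w|$: apply Lemma~\ref{lem:graft} to a structure for the first edge and a structure for the rest of the path.

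Make $G$ a nondeterministic finite automaton. A vertex is initial if its second component contains $p$, and final if that component contains $p'$. We have shown that $(*)$ holds iff $G$ accepts every word of $L$.

An automaton can test whether the current cell has a given type $(\ell,W,T)$ at the current word. It checks the label. Adam then chooses between the following tests:
\begin{itemize}
\item run $\B$ from a state in $W$;
\item run the dual of $\B$ from a state outside $W$;
\item let Adam pick a child and Eve a type in $T$, and test that type;
\item let Adam pick a type in $T$ and Eve a child, and test that type.
\end{itemize}
Here the dual swaps the owners and adds $1$ to the priorities, so by determinacy it complements the winning region. Thus, for each candidate vertex or edge, membership in $G$ is an instance of Theorem~\ref{thm:core} for height $h$.

Run these finitely many instances in parallel, and halt as soon as the part of $G$ found so far accepts all of $L$. This is correct because adding vertices and edges only enlarges the accepted language, and all of $G$ is eventually found.

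By assumption each vertex and edge has a regular witness. By Lemma~\ref{lem:graft}, so does each path.
\end{proof}

\subsection{\texorpdfstring{A $\Sigma^0_1$ upper bound}{A recursively enumerable upper bound}}

\begin{defi}
A \emph{sketch} for $\A$ consists of a clock $(U,u_0,\cdot)$, a map $\lambda_0:U\to\Lambda$, a partial map $\beta$ from $U\times Q$ to signatures with entries in $\mathbb N$, and a \emph{chosen} transition in $\delta(q,\lambda_0(u))$ for each $(u,q)\in\dom\beta$ with $q$ owned by Eve. Call a transition $(q',m)\in\delta(q,\lambda_0(u))$ \emph{safe} at $(u,q)$ if $m\in\Act\cup\{\circ\}$, $(u\cdot m,q')\in\dom\beta$, and
\[
\beta(u,q)\rhd_{\Omega(q)}\beta(u\cdot m,q').
\]
We require that $(u_0,q_0)\in\dom\beta$ and that each chosen transition is safe or downward. At each $(u,q)\in\dom\beta$ with $q$ owned by Adam, we require that all transitions with $m\in\Act\cup\{\circ\}$ are safe.
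\end{defi}

Sketches are finite objects and can be listed effectively. Given a sketch and $k\ge1$, we define an automaton $\B$. It runs on the substructure at one child of the root and simulates one excursion of $\A$ away from the root.

The main states of $\B$ are the tuples $(q,u,r,c,j)$, with the owner and priority of $q\in Q$. Here $u\in U$ tracks the clock, the value $r$ of $\beta$ is the signature at the start of the excursion, $c$ is the largest priority so far, and $j<k$ is the depth in the substructure. At label $\ell$, each $(q',m)\in\delta(q,\ell)$ is simulated as follows.
\begin{itemize}
\item If $m={\uparrow}$ and $j=0$, there is a $\circ$-transition to a terminal state. Eve wins there iff $(u,q')\in\dom\beta$ and $r\rhd_c\beta(u,q')$.
\item If $m={\downarrow}$ and $j=k-1$, the transition is omitted.
\item Otherwise there is an $m$-transition to $(q',u',r,\max(c,\Omega(q')),j')$. Here $j'$ is the new depth, and $u'$ is $u\cdot m$ if $m\in\Act$ and $u$ if not.
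\end{itemize}
For $(u,q)\in\dom\beta$ and $(q',\downarrow)\in\delta(q,\lambda_0(u))$, the \emph{entry state} is
\[
e(u,q,q')=\bigl(q',u,\beta(u,q),\max(\Omega(q),\Omega(q')),0\bigr).
\]
Finally, $\B$ has states $\scan_u$ of priority $0$, owned by Adam. At every label, $\scan_u$ has the transitions $(\scan_{u\cdot a},a)$ for $a\in\Act$, and $(e(u,q,q'),\circ)$ for all entry states in which $q$ is owned by Adam.

A \emph{request} is a triple $(w,q,q')$ such that the transition chosen at $(\bar w,q)$ is $(q',\downarrow)$. A \emph{witness} for it is a structure of height at most $k-1$ on which Eve wins the game of $\B$ from both
\[
(\rt,\ep,\scan_{u_0})\qquad\text{and}\qquad(\rt,w,e(\bar w,q,q')).
\]
The sketch is \emph{$k$-valid} if every request has a witness. It is \emph{$0$-valid} if it has no requests.

\begin{lemma}\label{lem:sketch}
$\A$ accepts a structure of height at most $k$ iff it has a $k$-valid sketch. If all requests of that sketch have regular witnesses, the accepted structure can be chosen regular.
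\end{lemma}

\begin{proof}
\fbox{$\Rightarrow$} Take $M^*$, $\sigma^*$ and the clock from Lemma~\ref{lem:fold}. Read $\lambda_0$, $\beta$ and the chosen transitions off the root. Only finitely many ordinals occur in the signatures at the root. Replace them by natural numbers in an order-preserving way. This preserves all relations $\rhd_c$ between these signatures and yields a sketch. If $k=0$, no downward move exists, so there are no requests. Let $k\ge1$.

Consider a progressive downward move from $(\rt,w,q)$ to $(x,w,q')$, and let $N_x$ be the substructure with root $x$. We claim that Eve wins the game of $\B$ on $N_x$ from $(x,w,e(\bar w,q,q'))$. She makes progressive moves in the simulated game of $\A$, so she is never stuck and all simulated moves are progressive. She wins infinite plays by (S3). If the simulated play returns to a position $(\rt,w',q'')$, then (S2) gives
\[
\sigma^*(\rt,w,q)\rhd_c\sigma^*(\rt,w',q''),
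\]
where $c$ is the value stored by $\B$. So she wins at the terminal state, and the claim follows.

All of Adam's downward moves from root positions in $\dom\sigma^*$ are progressive. Hence Eve wins from $(x,\ep,\scan_{u_0})$ on every $N_x$. For each request, the chosen transition allows a progressive move to some child $x$, and $N_x$ is a witness.

\fbox{$\Leftarrow$} Take a root labelled $\lambda_0(\bar w)$ at each word $w$. Attach to it a separate copy of one witness for each request. This structure has height at most $k$, and it is regular if the witnesses are.

Eve maintains that $(\bar w,q)\in\dom\beta$ whenever the play is at $(\rt,w,q)$. At her root positions she uses the chosen transition. If it is downward, she enters the witness for that request. If Adam moves down to $(x,w,q')$, then $(x,w,e(\bar w,q,q'))$ is winning for Eve in the game of $\B$, because Adam can reach it from $(x,\ep,\scan_{u_0})$ by his own moves. In either case she follows a winning strategy for $\B$ until the play returns to the root. Safety and the terminal tests preserve her invariant, and she is never stuck.

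An infinite play that eventually stays below the root is won by her strategy for $\B$. Suppose instead that the play has infinitely many root positions $(\rt,w_n,q_n)$, $n\ge0$. Let $c_n$ be the largest priority from the $n$-th of these up to, but excluding, the next. Safety and the terminal tests give $\beta(\bar w_n,q_n)\rhd_{c_n}\beta(\bar w_{n+1},q_{n+1})$. By (S3), Eve wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We define the procedure by recursion on $k$. It lists all sketches, tests them for $k$-validity in parallel, and halts when one test succeeds. For $k=0$ the test is decidable. For $k\ge1$, validity is a finite conjunction of conditions $(*)$ with $h=k-1$. There is one for each pair $(u,q)$ whose chosen transition has the form $(q',\downarrow)$, with
\[
p=\scan_{u_0},\qquad p'=e(u,q,q'),\qquad L=\{w\mid\bar w=u\}.
\]
By the induction hypothesis and Lemma~\ref{lem:uniform}, validity is semi-decidable and a valid sketch has regular witnesses. Lemma~\ref{lem:sketch} gives both assertions.
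\end{proof}

\subsection{\texorpdfstring{A $\Sigma^1_2$ upper bound}{The general upper bound}}

\begin{proposition}\label{prop:general}
For every information order and each of the three classes of expectations, satisfiability of $\mPOL$ is in $\Sigma^1_2$.
\end{proposition}

\begin{proof}
Suppose that $(s,\ep)\models\phi$, and fix a positional winning strategy for Eve in the evaluation game. Close $\{s\}$ under her choices of states at $\hat K_i$-positions. The result is countable, since each state takes part in countably many positions. Her strategy still wins on this submodel, which respects the order and keeps the expectations.

So $\phi$ is satisfiable iff there are a countable model and a positional strategy all of whose plays are won by Eve. The model and strategy are coded by a set of natural numbers. The conditions on the model are arithmetical, and the condition on plays is $\Pi^1_1$.
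\end{proof}

\section{\texorpdfstring{Hardness of satisfiability in $\mPOL$}{Hardness of satisfiability}}\label{sec:lower}

Both reductions use two actions $a,b$. A positive instance will have a model with finite expectations, and a negative instance will have no model at all. This covers the three classes of expectations at once.

We first let states carry words. Given an alphabet $\Delta=\{\ell_1,\dots,\ell_r\}$, use $\ell_i$ also for the formula $\dia{b^ia}\top$. A state $s$ \emph{spells} $\ell_{i_0}\cdots\ell_{i_{n-1}}\in\Delta^+$ if it survives $a^m$ exactly for $m<n$, and $\ell_{i_m}$ is the only one of these formulas true at $(s,a^m)$. The finite expectation $\{a^mb^{i_m}a\mid m<n\}$ achieves this. We abbreviate $(s,a^m)$ to $(s,m)$, and say that $s$ is \emph{alive at $m$} if this is a point.

For a regular language $R\subseteq\Delta^+$, there is a formula $\reg(R)$ that holds at $(s,0)$ iff $s$ spells a word of $R$. Take a finite automaton for $R$, with a variable $X_z$ for each of its states $z$. Let the equation for $X_z$ say that, for some transition from $z$ to $z'$, its letter is the only true letter, and either $\dia aX_{z'}$ holds or $z'$ is final and $[a]\bot$ holds. Eliminating the variables one by one expresses the least solution with least fixed points only.

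\subsection{One agent}

\begin{theorem}\label{thm:one}
One-agent satisfiability of $\mPOL$ is $\Sigma^0_1$-hard. This holds for formulas with two actions, no propositions, and only least fixed points in negation normal form.
\end{theorem}

\begin{proof}
We reduce Post's correspondence problem \cite{Post}: given non-erasing morphisms $g_1,g_2:I^*\to B^*$, is there $z\in I^+$ with $g_1(z)=g_2(z)$? After inserting a fresh separator behind every letter, we may assume that no word $g_i(z)$ has two equal adjacent letters.

The \emph{block} of $z=i_1\cdots i_n$ is the word
\[
g_1(i_1)\,g_2(i_1)\cdots g_1(i_n)\,g_2(i_n)\,\$,
\]
where each letter coming from $g_i$ is tagged with its \emph{side} $i$. The tagged letters and $\$$ are the \emph{symbols}. To \emph{mark} a block, choose one position on each side so that both carry the same letter of $B$. Then give each position the status $-$, $0$ or $+$, according as it is before, at or after the chosen position of its own side. The symbol $\$$ gets status $-$. The set $R$ of marked blocks is regular.

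Let the formula $\gamma$ say that the current symbol is $\gamma$. Let $\mathsf{mark}$ say that the status is $0$, and let $\mathsf d$ say that it is $0$ or $+$. Define
\begin{align*}
\mathsf{loc}&=\textstyle\bigwedge_\gamma(\gamma\to K\gamma)\ \wedge\ (\$\vee\hat K\,\mathsf{mark})\ \wedge\ \hat K\dia a\top,\\
\mathsf{left}&=\mu X.\bigl([a]X\wedge(\neg\mathsf d\to K(\mathsf d\to X))\bigr),\\
\mathsf{right}&=\mu Y.\bigl([a]Y\wedge(\mathsf d\to K(\neg\mathsf d\to Y))\bigr),\\
\phi&=K\bigl(\reg(R^+)\wedge\mu Z.(\mathsf{loc}\wedge[a]Z)\wedge\mathsf{left}\wedge\mathsf{right}\bigr).
\end{align*}

\emph{A solution gives a model.} Let $z$ be a solution. For $1\le j\le|g_1(z)|$, let $W_j$ be the block of $z$ marked at the $j$-th position of each side. Take mutually indistinguishable states $s_{j,h}$, $h\ge1$, where $s_{j,h}$ spells $W_j^h$. Then $\mathsf{loc}$ holds at every point $(s,n)$. The recursion of $\mathsf{left}$ either advances in the same finite word or moves to a state with smaller $j$, so it is well founded. The same holds for $\mathsf{right}$, with larger $j$. Thus $\phi$ is true.

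\emph{A model gives a solution.} Restrict a model of $\phi$ to one equivalence class. Each state spells a sequence of marked blocks. By $\mathsf{loc}$, some state is alive at every $n$, and all states alive at $n$ have the same symbol there. These symbols form an infinite sequence of blocks, numbered from $0$. Let $S_m$ be the set of states alive at the last position of block $m$. It contains every state that is alive anywhere in that block.

Both $\mathsf{left}$ and $\mathsf{right}$ hold at all points $(s,n)$, and their ranks decrease as $n$ grows. For $s\in S_m$, let $\rho_m(s)=(l_m(s),r_m(s))$ be the two ranks at the last position of block $m$. Order pairs componentwise.

For $s,t\in S_m$, say that $s$ \emph{precedes} $t$ in block $m$ if, on at least one side, the mark of $s$ comes before that of $t$. At that mark, $\mathsf d$ holds for $s$ and fails for $t$. So there the $\mathsf{left}$-rank of $s$ is below that of $t$, and the $\mathsf{right}$-rank of $t$ is below that of $s$. For $m\ge1$ this gives
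\begin{equation}\label{eq:precede}
s\text{ precedes }t\text{ in block }m\quad\Longrightarrow\quad l_m(s)<l_{m-1}(t)\ \text{ and }\ r_m(t)<r_{m-1}(s).
\end{equation}

There is an $m\ge1$ such that every $s\in S_{m-1}$ has some $s^*\in S_m$ with $\rho_{m-1}(s)\le\rho_m(s^*)$. Otherwise choose a counterexample $s_m\in S_{m-1}$ for each $m$. Pairs of ordinals are well-quasi-ordered, so some $m<m'$ satisfy
\[
\rho_{m-1}(s_m)\le\rho_{m'-1}(s_{m'})\le\rho_m(s_{m'}).
\]
Since $s_{m'}\in S_m$, this contradicts the choice of $s_m$.

Fix such an $m$. For $s\in S_m$, \eqref{eq:precede} shows that neither of $s,s^*$ precedes the other in block $m$. So they have the same marks there. If $s$ precedes $t$, then $s^*$ does too, and therefore
\[
l_{m-1}(s)\le l_m(s^*)<l_{m-1}(t).
\]
It follows that no two states precede each other in block $m$.

Let this block be the block of $z$. The marks of the states in $S_m$ form a relation $J$ between positions of $g_1(z)$ and positions of $g_2(z)$. It relates equal letters, and by $\mathsf{loc}$ every position has a partner. We have just shown that it has no \emph{crossing}, that is, no pairs $(x,y),(x',y')$ with $x<x'$ and $y>y'$.

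Suppose that $(x,y),(x,y')\in J$ with $y<y'$. If $y+1<y'$, any partner of $y+1$ other than $x$ would give a crossing. So $(x,y+1)\in J$ in all cases, and the letters at $y$ and $y+1$ are equal, which is impossible. The same argument applies to the other side. Hence $J$ is an increasing bijection, and $g_1(z)=g_2(z)$.
\end{proof}

A one-agent model extends to any information order by giving all agents the same relation. Theorems~\ref{thm:linear} and~\ref{thm:one} therefore prove Theorem~\ref{thm:main}(1).

\subsection{Two incomparable agents}

\begin{theorem}\label{thm:two}
If the information order has two incomparable agents, satisfiability of $\mPOL$ with two actions is $\Sigma^1_2$-hard.
\end{theorem}

\begin{proof}
Call these agents $1$ and $2$. Let $P\subseteq\mathbb N$ be $\Sigma^1_2$. By the normal form theorem \cite[Ch.~16]{Rogers}, there are non-empty trees $T_e^\alpha\subseteq\mathbb N^*$, uniformly computable from $e\in\mathbb N$ and $\alpha\in\{0,1\}^{\mathbb N}$, such that $e\in P$ iff $T_e^\alpha$ has no infinite branch for some $\alpha$. Code sequences by numbers so that the empty sequence has code $0$ and proper extensions have larger codes.

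From $e$, build a nondeterministic Turing machine with a one-way infinite tape that starts on blank tape and never halts. It guesses and stores the bits of $\alpha$ as needed, and it enumerates all parent--child pairs $(m,n)$ of $T_e^\alpha$. It \emph{displays} each pair on a separate track: it writes $\dst$ in cell $n$, writes $\src$ in cell $m$, erases $\src$, and erases $\dst$. For a computation, let $E$ be the set of pairs $(m,n)$ such that some configuration has $\src$ at $m$ and $\dst$ at $n$. All these pairs have $m<n$. Then $e\in P$ iff, for some infinite computation, $E$ has no infinite path from $0$.

Write the configuration at time $j$ as a word $c_j$ of length $j+1$. Code a step from $c$ to $c'$, where $|c'|=|c|+1$, by the two-track word with \emph{old} track $c\#\#$ and \emph{new} track $c'\#$. The set $\mathit{Step}$ of these words is regular. So is its subset $\mathit{Init}$ of steps from $c_0$.

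Let $\mathsf{old}_y$ and $\mathsf{new}_y$ say that the respective track has the letter $y$. Let $\src$ and $\dst$ test for the two marks on the old track. Take a proposition $p$, and put $p_1=p$ and $p_2=\neg p$. Write $C\psi=\nu Y.(\psi\wedge K_1Y\wedge K_2Y)$ for common knowledge. Define
\begin{align*}
\mathsf{copy}_i&=[a^*]\textstyle\bigwedge_y\bigl(\mathsf{new}_y\to K_i(p_{3-i}\to\mathsf{old}_y)\bigr),\\
\mathsf{run}&=\nu Z.\Bigl(\reg(\mathit{Step})\wedge\textstyle\bigwedge_{i=1,2}\bigl(p_i\to\mathsf{copy}_i\wedge\hat K_i(p_{3-i}\wedge Z)\bigr)\Bigr),\\
\mathsf{wf}&=\mu X.\,C\bigl(\src\to[a^*](\dst\to X)\bigr),\\
\phi_e&=p_1\wedge\reg(\mathit{Init})\wedge\mathsf{run}\wedge\mathsf{wf}.
\end{align*}

\emph{Suppose that $e\in P$.} Take a computation $c_0,c_1,\dots$ with no infinite $E$-path from $0$. Let $s_j$ spell the step from $c_j$ to $c_{j+1}$, and make $p$ true at $s_j$ for even $j$. The $\sim_1$-classes are the sets $\{s_{2j},s_{2j+1}\}$. The $\sim_2$-classes are $\{s_0\}$ and the sets $\{s_{2j+1},s_{2j+2}\}$. For any other agent $h$, let $\sim_h$ be the least equivalence containing each $\sim_i$ with $i\in\{1,2\}$ and $i\preceq h$. Since $1$ and $2$ are incomparable, this model respects the order.

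The first three conjuncts of $\phi_e$ hold at $(s_0,0)$. At a point $(s_j,m)$, the body of $\mathsf{wf}$ asks for $X$ only at points $(s_{j'},n)$ with $(m,n)\in E$. By well-founded induction on the numbers reachable from $0$, we get $(s_0,0)\models\mathsf{wf}$.

\emph{Suppose that $(s_0,0)\models\phi_e$ in some model.} Unfolding $\mathsf{run}$ gives a chain $s_0\sim_1s_1\sim_2s_2\sim_1\cdots$ in which each state spells a step. The new track of $s_j$ and the old track of $s_{j+1}$ agree wherever both states are alive. The shorter track contains $\#$, so both tracks carry the same configuration. Hence the chain describes an infinite computation $c_0,c_1,\dots$, and $s_j$ spells a word of length $j+3$.

Assume that this computation has an infinite $E$-path $0=n_0<n_1<\cdots$. Among the points $(s_j,n_h)$ that satisfy $\mathsf{wf}$, choose one of least rank. There is such a point, since $(s_0,0)$ is one. Some $c_{j'}$ has $\src$ at $n_h$ and $\dst$ at $n_{h+1}$. Word lengths increase along the chain, so all its states between $s_j$ and $s_{j'}$ are alive at $n_h$. The operator $C$ therefore reaches $(s_{j'},n_h)$ from $(s_j,n_h)$. It follows that $(s_{j'},n_{h+1})$ satisfies $\mathsf{wf}$ with smaller rank, a contradiction. Thus $e\in P$.
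\end{proof}

Together with Proposition~\ref{prop:general}, this proves Theorem~\ref{thm:main}(2).

\section{\texorpdfstring{Complexity results for fragments and variants of $\mPOL$}{Complexity results for fragments and variants}}\label{sec:fragments}

\subsection{The non-mixing fragment}

The order on the agents can be traded for a restriction on formulas, of the kind used for model checking in \cite{BDE}. The \emph{syntax graph} of a formula is its syntax tree with an extra edge from each variable occurrence to its binder. The formula is \emph{non-mixing} if no strongly connected component of this graph contains knowledge operators of two different agents. This includes all one-agent formulas and all multi-agent $\POL$ formulas with Kleene star.

\begin{corollary}
With at least two actions, satisfiability of non-mixing formulas over all models is $\Sigma^0_1$-complete, for each of the three classes of expectations.
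\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:one}. For membership, let $\phi$ be non-mixing and put $k=|\phi|$. Take new agents $0,\dots,k$ with relations ${\approx_0}\supseteq\dots\supseteq{\approx_k}$ and operators $K^0,\dots,K^k$. For each old agent $i$, take mutually exclusive and exhaustive Boolean formulas $\theta_{i,0},\dots,\theta_{i,k}$ in its own fresh propositions. In a model for the new agents, let $h_i(x)$ be the number $h$ such that $\theta_{i,h}$ holds at $x$. Then
\begin{equation}\label{eq:derived}
x\sim'_iy\iff h_i(x)=h_i(y)\text{ and }x\approx_{h_i(x)}y
\end{equation}
is an equivalence relation. Its knowledge operator is expressed by $\bigwedge_h(\theta_{i,h}\to K^h(\theta_{i,h}\to\psi))$. Let $\phi'$ result from substituting this for every $K_i\psi$. A model of $\phi'$ gives a model of $\phi$ by \eqref{eq:derived}.

Conversely, let $\phi$ hold at $(s_0,\ep)$. Take as new states the sequences $x=s_0i_1s_1\cdots i_ns_n$ with $n\le k$, $s_{j-1}\sim_{i_j}s_j$ and $i_j\ne i_{j+1}$. Each inherits the old propositions and the expectation of its last state. Let $x\approx_hy$ if their truncations to at most $h$ steps are equal. Set the fresh propositions so that $h_i(x)=n-1$ if $n\ge1$ and $i_n=i$, and $h_i(x)=n$ otherwise.

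If $h_i(x)<k$ and $z$ is the truncation of $x$ to $h_i(x)$ steps, the $\sim'_i$-class of $x$ consists of $z$ and all its extensions by one $i$-step. Taking last states maps this class onto the $\sim_i$-class of the last state of $x$.

Divide the knowledge moves of a play for $\phi$ into maximal phases that use a single agent. The play leaves a strongly connected component between any two phases, so there are at most $k$ phases. By induction, if phase $j$ uses agent $i$, then $h_i\le j-1$ throughout it, and the sequences visited have at most $j$ steps. Every knowledge move thus has $h_i<k$. So Eve can copy her winning strategy through the map to last states, and $\phi'$ holds in the new model.

Both constructions preserve the class of expectations. Now apply Theorem~\ref{thm:linear}, which is uniform in the number of agents.
\end{proof}

\subsection{\texorpdfstring{The product $\mathsf{S5}\times\mathsf{K}$}{The product S5 x K}}

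A product model has a set $S\times W$ of points with an arbitrary valuation. The operator $K$ ranges over the first coordinate, and $\Box$ follows a binary relation on the second \cite{GKWZ}. With fixed points, the link suggested in \cite{Source} gives reductions in both directions.

\begin{corollary}
Satisfiability of the modal $\mu$-calculus over $\mathsf{S5}\times\mathsf{K}$ is $\Sigma^0_1$-complete.
\end{corollary}

\begin{proof}
\emph{Membership.} Use actions $a$, $b$ and one action $c_p$ for each proposition $p$ of the input. Replace $p$ by $\dia{c_p}\top$ and $\Box$ by $[b^*a]$, and add the conjunct
\[
K[(a+b)^*]\textstyle\bigwedge_{x\in\{a,b\}}(K\dia x\top\vee K[x]\bot).
\]
In a model of the result, all states of the actual class survive the same words over $\{a,b\}$. Let $W$ consist of those in $(b^*a)^*$, with an edge from $w$ to each $wb^na\in W$. Make $p$ true at $(s,w)$ iff $s$ survives $wc_p$. This is a product model of the input.

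Conversely, take a product model. Closing both coordinates under a positional winning strategy for Eve makes it countable. Unravel the second factor into a tree. Code its root by $\ep$ and the $n$-th child of $w$ by $wb^na$. Let $\Exp(s)$ consist of all codes and all words $wc_p$ such that $p$ holds at $(s,w)$. This model satisfies the translation, so Theorem~\ref{thm:linear} applies.

\emph{Hardness.} Take a formula of Theorem~\ref{thm:one} in negation normal form. Use propositions $e$ and $p$, and put $p_a=p$ and $p_b=\neg p$. Translate the modalities by
\[
\dia x\psi\mapsto\Box(p_x\to e\wedge\psi),\quad[x]\psi\mapsto\Box(p_x\wedge e\to\psi),\quad K\psi\mapsto K(e\to\psi),\quad\hat K\psi\mapsto\hat K(e\wedge\psi),
\]
and add the conjunct
\[
e\wedge K\,\nu Z.\bigl(\Box Z\wedge(\neg e\to\Box\neg e)\wedge\Diamond Kp_a\wedge\Diamond Kp_b\bigr).
\]
An expectation model with one class gives a product model on $S\times\{a,b\}^*$, in which $e$ records survival and $p$ records the last letter.

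Conversely, in a product model of the translation, select for each reachable $w\in W$ and each $x\in\{a,b\}$ one successor where $Kp_x$ holds. Unravel along the selected edges to obtain a model on $S\times\{a,b\}^*$. The translated formula contains no $\Diamond$, so it stays true. Keep the states with $e$ at $\ep$, and put $\Exp(s)=\{w\mid e\text{ holds at }(s,w)\}$. These sets are prefix-closed, and the resulting model satisfies the original formula.
\end{proof}

\section{Related work}\label{sec:related}

Model checking for $\POL$ is studied in \cite{Verify}, and star-free satisfiability in \cite{Source}. Ghosh, Ghosh and Schwarzentruber \cite{Star} state that satisfiability with the Kleene star is $\mathsf{2EXPTIME}$-complete. Their argument starts from a finite model property \cite[Theorem~7]{Star}, to which Example~\ref{ex:infinite} is a counterexample as stated. None of our proofs depends on that paper. In all three works, iteration never passes through a knowledge operator.

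Bozianu, Dima and Enea \cite{BDE} consider an epistemic $\mu$-calculus with synchronous perfect recall. They show that model checking is decidable when fixed points combine only agents with comparable information. The expressive power of such calculi is studied in \cite{DMP}. Linear information orders also mark the boundary of decidability in distributed synthesis \cite{PR,FS}. Theorem~\ref{thm:main} finds the same boundary for satisfiability, where it separates two degrees of undecidability. Encoding computations along a chain of two agents goes back to Halpern and Vardi \cite{HV}. Theorem~\ref{thm:two} adds a least fixed point around common knowledge, which supplies the second analytical quantifier.

The closest precedent for Lemma~\ref{lem:fold} is Kozen's proof of the finite model property of the $\mu$-calculus by a well-quasi-order on ordinal annotations \cite{Kozen}. In our setting folding does not yield a finite model, which is why Lemmas~\ref{lem:graft}--\ref{lem:sketch} are needed. Threads and nested types adapt the runs and quasistates used for product logics \cite{GKWZ}. Well-quasi-orders also give decidability for some products with expanding domains \cite{Expanding}.

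Theorem~\ref{thm:one} uses an idea familiar from lossy counter machines \cite{Mayr}: an imperfect simulation that is repeated forever must eventually be exact. Colcombet and Manuel \cite{CM} reduce Post's problem to a least-fixed-point logic on data words by defining an increasing bijection. Hampson and Kurucz \cite{HK} obtain undecidable one-variable temporal logics by counting. Data equality and counting are both absent from $\mPOL$, and in our proof two opposed ranks take their place.

\section{Perspectives}\label{sec:perspectives}

Theorem~\ref{thm:main} classifies all information orders for the full language. A classification by the shape of formulas remains to be done. The formula of Theorem~\ref{thm:two} alternates least and greatest fixed points, and we do not know the degree of the alternation-free fragment for two incomparable agents.

Both lower bounds use a second action to store labels. The upper bounds hold for a single action as well, but we have not determined when they are tight in that case.

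Finally, all observations here are public, so the tree of equivalence classes is fixed and states only disappear. Private observations would split classes as time passes. It is natural to ask whether satisfiability stays in $\Sigma^0_1$ when the agents' powers of observation are linearly ordered too.

\end{document}
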